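# A Short Proof of Polynomial Chvátal Rank after Binarization

Claude

*Autonomous unpublished manuscript*

Cornuéjols and Patil gave a compact extended formulation of polynomial Chvátal rank for every polyhedron $P=\{x\in\mathbb R^n_+ : Ax\le b\}$ with integral data. They state the bound $O(n^4\log^2(n\theta))$, where $\theta\ge 2$ bounds the absolute values of the data. We give a short proof of this bound that quotes no earlier estimate of the Chvátal rank. Its two main steps are a minimal-counterexample argument on the faces of the cube and one application of the pigeonhole principle.

*Key words:* Chvátal rank, extended formulation, binarization, pigeonhole principle

---

## 1. Introduction

Chvátal (1973) studied what repeated rounding can prove about the integer points of a rational polyhedron $Q$. If $u$ is an integral vector and $ux\le\beta$ holds on $Q$, then these points satisfy the cut $ux\le\lfloor\beta\rfloor$. Imposing all such cuts gives the *Chvátal closure* $Q'$, which is again a rational polyhedron (Schrijver 1980). Write $Q^{(t)}$ for the result of $t$ rounds and $Q_I$ for the convex hull of the integer points of $Q$. The *Chvátal rank* is the least $t$ with $Q^{(t)}=Q_I$. Already for triangles it can be exponential in the input size.

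Cornuéjols and Patil (2024) showed that extra variables remove this exponential behavior. Throughout, $P=\{x\in\mathbb R^n_+:Ax\le b\}$, where $(A,b)$ is integral with $m$ rows, and $\theta$ is the maximum of $2$ and the absolute values of its entries. An *extended formulation* of $P$ is a polyhedron that projects onto $P$. It is *compact* if its encoding size is polynomial in that of $(A,b)$. Their Theorem 3 states that $P$ has a compact extended formulation of rank $O(n^4\log^2(n\theta))$.

Their proof passes to a polytope in $[0,1]^d$ with $d=O(n^2\log(n\theta))$ and quotes the bound $d^2(1+\log d)$ of Eisenbrand and Schulz (2003). That theorem carries the difficulty, and it yields a factor $\log d$ more than the stated bound. The factor can be removed by quoting instead the recent $O(d^2)$ bound of Del Pia (2026), which matches a lower bound of Rothvoß and Sanità (2013). Both upper bounds reach an inequality through a chain of integral vectors that approximate its normal $c$. Del Pia obtains the chain by rounding a freely chosen multiple of $c$ in each dyadic window.

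The proof below builds no chain of vectors. It follows one number, the violation of the target inequality, and divides time into phases in which this number drops by a factor of three. If many phases were long, the pigeonhole principle would supply a single integral vector that ends one of them early. We also need no optimal values on the individual faces of the cube, and no separate bound for integer-free faces such as that of Bockmayr et al. (1999). Beyond the polyhedrality of the closure, we assume only textbook facts about polyhedra, Carathéodory's theorem and Cramer's rule.

The contribution is this short argument, and its ingredients have earlier sources. The formulation is that of Cornuéjols and Patil, without redundant variables. Lowering a right-hand side one unit at a time goes back to Chvátal (1973). Scaling was used by Bockmayr et al. (1999), and the induction over faces that pays for the dimension only once comes from Eisenbrand and Schulz (2003). Rothvoß and Sanità (2013) linked the rank to simultaneous Diophantine approximation, and its use to remove the logarithm is due to Del Pia (2026). Bhardwaj and Narayanan (2026) bound the split rank by repeatedly halving a violation. Our pigeonhole step is Dirichlet's box argument applied to subset sums. Only the abstract of Del Pia's preprint was available to us, so our comparison rests on that description, and our counting step may overlap with his. His constant is better than ours.

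Section 2 recalls binarization and shows the basic step on an example. Section 3 proves the bound, and Section 4 treats polyhedra without integer points.

## 2. Binarization and an Example

Given $N$, put $d=nN$ and define the integral matrix $B$ by

$$(Bz)_i=\sum_{s=0}^{N-1}2^s z_{is},\qquad i=1,\dots,n.$$

It maps $[0,1]^d$ onto the box $[0,2^N-1]^n$, and $\{0,1\}^d$ onto the integer points of that box. Substituting $Bz$ for a bounded vector of variables is the *logarithmic binarization*; see Dash et al. (2018) for this and other schemes.

All our cuts come from the following classical observation (Schrijver 1980).

**Lemma 1.** *Let $G$ be a face of a rational polytope $Q$, and let $u$ and $\beta$ be integral. If $ux<\beta$ on $G$, then $ux\le\beta-1$ on $G\cap Q'$. In particular, if $0<x_i<1$ on $G$, then $G\cap Q'=\emptyset$.*

*Proof.* Write $G=\{x\in Q:ax=\alpha\}$, where $ax\le\alpha$ is integral and valid for $Q$. For a large integer $M$, every vertex of $Q$ satisfies $ux+M(ax-\alpha)<\beta$. Hence $ux+M(ax-\alpha)\le\beta-1$ on $Q'$, and the second term vanishes on $G$. For the last assertion, apply this to $x_i<1$. $\square$

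Consider Chvátal's triangle $\{x\in\mathbb R^2_+ : x_2\le\theta x_1,\ x_2\le\theta(1-x_1)\}$, whose rank grows linearly with $\theta$. Binarize $x_2=\sum_s2^sz_s$. On the face $z_s=1$ we have $x_2>0$, and so $0<x_1<1$. By Lemma 1, one round removes this face. Then $z_s<1$ holds everywhere, and a second round gives $z_s\le 0$. Thus two rounds reach the integer hull, for every $\theta$. Lemma 4 below applies the same two rounds to a general inequality.

## 3. The Bound on the Chvátal Rank

We use one standard estimate twice.

**Lemma 2.** *Let $M$ be an integral matrix with $p$ columns and entries of absolute value at most $\eta$, where $\eta\ge1$. The cone $\{r:Mr\le0\}$ is generated by integral vectors with $\|r\|_1\le(p\eta)^p$.*

*Proof.* The intersection of the cone with an orthant is generated by its extreme rays. Each ray is determined by $p-1$ independent tight constraints. By Cramer's rule it contains a nonzero integral vector whose entries are, up to sign, minors of order $p-1$. Each has absolute value at most $(p-1)!\,\eta^{p-1}$. $\square$

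Let $U=((n+1)\theta)^{n+1}$, and let $N$ be the least integer with $2^N>(n+1)U$. Then $d=nN=O(n^2\log(n\theta))$. Define

$$R=\{(x,z)\in\mathbb R^n\times[0,1]^d:\ Bz\le x,\ \ Ax\le ABz\le b\}.$$

The next proof is the usual argument for the theorem of Meyer (1974). Let $C=\{w\in\mathbb R^n_+:Aw\le0\}$.

**Lemma 3.** *The polyhedron $R$ is a compact extended formulation of $P$, and its integer points project onto $P\cap\mathbb Z^n$.*

*Proof.* There are $n+2m+2d$ inequalities, with integral coefficients of absolute value at most $2^N\theta$. So $R$ has polynomial encoding size. Clearly $(x,z)\in R$ implies $x\in P$.

Conversely, let $x\in P$. By Lemma 2 and Carathéodory's theorem,

$$(x,1)=\sum_{i=1}^{n+1}\mu_i(r^i,s_i),\qquad \mu\ge0,$$

where the $(r^i,s_i)$ are integral vectors of $\ell_1$-norm at most $U$ in the cone $\{(r,s)\ge0:Ar\le sb\}$. Note that $\mu_i\le1$ whenever $s_i\neq0$. Put $w=\sum_{i:s_i=0}\lfloor\mu_i\rfloor r^i\in C\cap\mathbb Z^n$. Then $(x-w,1)$ is a combination of the same vectors with coefficients in $[0,1]$. Hence $x-w\in P\cap[0,2^N-1]^n$. Choose $z\in[0,1]^d$ with $Bz=x-w$, taking $z$ integral if $x$ is. Then $(x,z)\in R$. $\square$

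Now let $K\subseteq[0,1]^d$ be any rational polytope, and let $S=K\cap\mathbb Z^d$. We give each face of the cube a head start equal to its dimension. For integers $t\ge0$, set

$$X_t=\bigcup_F\big(F\cap K^{(t+\dim F)}\big),$$

where $F$ ranges over the nonempty faces of $[0,1]^d$, including the cube itself. The sets $X_t$ are compact, decrease with $t$, and satisfy $S\subseteq K^{(t+d)}\subseteq X_t$. Note that $F\cap K^{(s)}$ is always a face of $K^{(s)}$, possibly empty.

**Lemma 4.** *Let $u$ and $\beta$ be integral. If $uz\le\beta$ on $X_t$ and $uz<\beta$ on $S$, then $uz\le\beta-1$ on $X_{t+2}$.*

*Proof.* It suffices to show that $uz<\beta$ on $X_{t+1}$, since Lemma 1 then applies to each $F\cap K^{(t+1+\dim F)}$.

Suppose instead that some $\bar z\in F\cap K^{(t+1+k)}$ has $u\bar z=\beta$, with $k=\dim F$ as small as possible. Since $uz\le\beta$ on $X_t$, the set

$$G=\{z\in F\cap K^{(t+k)}:uz=\beta\}$$

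is a face of $K^{(t+k)}$. As $\bar z\notin S$, some coordinate $\bar z_i$ is fractional. The two faces of $F$ given by $z_i=0$ and $z_i=1$ have dimension $k-1$, so by minimality $G$ meets neither. Thus $0<z_i<1$ on $G$, and Lemma 1 gives $G\cap K^{(t+k+1)}=\emptyset$. But this set contains $\bar z$. $\square$

The next statement is the bound of Del Pia (2026), with a larger constant.

**Theorem 1.** *A rational polytope $K\subseteq[0,1]^d$, $d\ge1$, has Chvátal rank at most $45d^2$. If $K$ contains no integer point, its rank is at most $d+2$.*

*Proof.* If $S=\emptyset$, Lemma 4 with $u=0$ and $\beta=0$ gives $X_2=\emptyset$, so $K^{(d+2)}=\emptyset$. Otherwise, define the *violation* in a direction $a\in\mathbb R^d$ at time $t$ by

$$g_t(a)=\max_{z\in X_t}az-\max_{v\in S}av=\max_{z\in X_t}\,\min_{v\in S}\,a(z-v).$$

It is nonnegative, nonincreasing in $t$, and positively homogeneous in $a$. Since $z-v\in[-1,1]^d$,

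$$|g_t(a)-g_t(a')|\le\|a-a'\|_1. \tag{1}$$

For integral $u$ and an integer $s\ge0$, applying Lemma 4 $s$ times shows that

$$g_t(u)\le s\quad\Longrightarrow\quad g_{t+2s}(u)=0. \tag{2}$$

The cones $\{c: c(v'-v)\le0\text{ for all }v'\in S\}$, $v\in S$, cover $\mathbb R^d$. Applying Lemma 2 to them shows that $K_I$ is defined by the inequalities $cz\le\max_{v\in S}cv$ with $c$ integral and $\|c\|_1\le d^d$. Fix such a $c$ and put $J=d^2$, so that $g_0(c)\le\|c\|_1\le3^J$.

For $0\le j\le J$, let $t_j$ be the first time at which $g_t(c)\le3^j$. These times are finite by (2), and $t_J=0$. For $1\le j\le J$, *phase $j$* runs from $t_j$ to $t_{j-1}$.

*Claim. Let $k\ge0$ be an integer and $\delta=d2^{-k}$. Among any $kd+1$ phases, one has length at most $20\delta+2$.*

To each subset $I$ of these phases assign the number $\sigma(I)=6\delta\sum_{j\in I}3^{-j}$. Cut $[0,1)^d$ into $2^{kd}$ boxes of side $2^{-k}$. There are $2^{kd+1}$ subsets, so for two distinct subsets $I,I'$ the points $\sigma(I)c$ and $\sigma(I')c$ lie in the same box modulo $\mathbb Z^d$. Put $\lambda=|\sigma(I)-\sigma(I')|$, and let $j$ be the least index in exactly one of $I,I'$. Since $\sum_{i>j}3^{-i}=3^{-j}/2$, we have

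$$3\delta\le 3^j\lambda\le9\delta,\qquad\text{and}\qquad\|\lambda c-u\|_1\le\delta\ \text{ for some }u\in\mathbb Z^d.$$

By (1), $g_{t_j}(u)\le3^j\lambda+\delta\le10\delta$. By (2), $g_t(u)=0$ at time $t=t_j+2\lceil10\delta\rceil$. By (1) again, $g_t(c)\le\delta/\lambda\le3^{j-1}$. So phase $j$ has ended by time $t$, which proves the claim.

List the phases from longest to shortest and split the list into consecutive blocks of $d$, numbered $k=0,1,\dots$. By the claim, every phase in block $k$ has length at most $20d\,2^{-k}+2$. Therefore

$$t_0\le 2J+20d^2\sum_{k\ge0}2^{-k}=42d^2.$$

Since $g_{t_0}(c)\le1$, (2) gives $g_{42d^2+2}(c)=0$. This holds for every $c$ in our description of $K_I$. Hence $K^{(42d^2+2+d)}\subseteq X_{42d^2+2}\subseteq K_I$, and $42d^2+2+d\le45d^2$. $\square$

The case $k=0$ of the claim amounts to rounding a multiple of $c$. With $J=\lceil d\log_3d\rceil$, this case alone gives the $O(d^2\log d)$ bound on which Cornuéjols and Patil rely. The pigeonhole principle is needed only to remove the logarithm.

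**Theorem 2.** *Let $P=\{x\in\mathbb R^n_+:Ax\le b\}$ with $(A,b)$ integral, and let $\theta$ be the maximum of $2$ and the absolute values of the entries of $(A,b)$. Then $R$ is a compact extended formulation of $P$, its integer hull projects onto $P_I$, and its Chvátal rank is at most $45d^2=O(n^4\log^2(n\theta))$.*

*Proof.* By Lemma 3, only the rank remains. With $K=\{z\in[0,1]^d:ABz\le b\}$ we have

$$R=\{(Bz+w,z):z\in K,\ w\in C\}.$$

By induction on $t$, every point of $R^{(t)}$ has $z\in K^{(t)}$, because each cut for $K^{(t)}$ is then also a cut for $R^{(t)}$. For $t=45d^2$, Theorem 1 shows that $z$ is a convex combination of integer points $v$ of $K$. The cone $C$ has integral generators, so $w$ is a convex combination of integer points $r$ of $C$. Thus $(Bz+w,z)$ is a convex combination of the integer points $(Bv+r,v)$ of $R$. Hence $R^{(t)}=R_I$. $\square$

## 4. Polyhedra without Integer Points

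The same argument recovers the smaller bound that Cornuéjols and Patil (2024, Theorem 4) obtain for their formulation in the integer-free case.

**Theorem 3.** *In the setting of Theorem 2, suppose that $P\cap\mathbb Z^n=\emptyset$. Then $R$ becomes empty after at most $d+2=O(n^2\log(n\theta))$ rounds.*

*Proof.* An integer point $z\in K$ would give the integer point $Bz\in P$, so $K$ has none. By Theorem 1, $K^{(d+2)}=\emptyset$. Every point of $R^{(d+2)}$ has $z\in K^{(d+2)}$, so $R^{(d+2)}$ is empty as well. $\square$
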